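# Learning Preferences Without Revealed Rankings: Identification and Optimal Rates in Multinomial Choice with Limited Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under limited attention or non-exchangeable unobservables, multinomial choice probabilities generally fail to reveal the ranking of utility indices. This paper shows that the index coefficients remain point identified under heteroskedasticity of unknown form, and determines how fast they can be learned. A single quantile restriction covers both departures from the classical model. With $J$ alternatives it yields an estimator that needs no knowledge of attention and converges at the optimal rate $n^{-1/(J+1)}$. For every connected attention structure with exchangeable unobservables, the minimax rate is exactly $n^{-1/(m+2)}$, where the integer $m\in\{1,\dots,J-1\}$ is computed from the attention probabilities by linear algebra. Every value of $m$ occurs. Full attention gives $m=1$, almost every structure gives $m=J-1$, and the cube-root rate can hold even when no pairwise ranking is revealed. The transition from the fastest rate to the slowest is characterized as the share of inattentive agents grows.

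**Keywords:** Multinomial choice; Consideration sets; Quantile restrictions; Heteroskedasticity; Maximum score; Minimax rates

## 1 Introduction

In the binary response model $Y=1(x\beta+\varepsilon\ge0)$, a restriction on one conditional quantile of $\varepsilon$ is enough to learn $\beta$ up to scale (Manski, 1985, 1988). The choice probability crosses a fixed threshold where the index changes sign, and the maximum score estimator locates this crossing at rate $n^{-1/3}$ (Kim and Pollard, 1990). With more alternatives, the threshold is replaced by the rank order property
$$P(Y=j\mid X)\ge P(Y=k\mid X)\iff x_j\beta\ge x_k\beta. \tag{1}$$
This holds when agents compare all alternatives and the unobservables are exchangeable with full support (Manski, 1975; Goeree, Holt and Palfrey, 2005; Fox, 2007).

Komarova (2026) shows how fragile (1) is. Under limited attention, she obtains substitutes for it when the attention probabilities satisfy balance conditions. Without balance, or without exchangeability, opposite rankings can produce the same choice probabilities. She restores ranking recovery by fixing the distribution of unobservables up to a common location and scale.

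Revealed rankings, however, were a means of learning $\beta$ without restricting heteroskedasticity. This paper asks whether $\beta$ can still be learned when rankings are not revealed, and at what cost in data. It makes three main contributions.

The first is a multinomial quantile restriction that identifies $\beta$. The restriction says that the choice an agent would make if all indices were equal is independent of the covariates. Komarova (2026) considers this condition and observes that it does not deliver a common ranking partition. I show that it delivers point identification and an estimator, free of tuning parameters, with the optimal rate $n^{-1/(J+1)}$.

The second, and the central one, is the optimal rate for every connected attention structure with exchangeable unobservables. Look for subspaces of index vectors on which some nontrivial linear combination of choice probabilities takes the same value for all exchangeable distributions. Let $m$ be the smallest codimension of such a subspace. The minimax rate is
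$$n^{-1/(m+2)}.$$
Balance gives $m=1$. Independent consideration with distinct probabilities gives $m=J-1$, so that even knowledge of the attention probabilities and of exchangeability does not improve on the first estimator's rate.

The third concerns the robustness of the slow rate. For almost every attention structure, it persists when all conditional densities lie within an arbitrarily small percentage of the standard normal. If at most a share $\kappa$ of agents is inattentive, the rate is $\max\{n^{-1/3},\min\{\kappa,n^{-1/(J+1)}\}\}$.

The paper draws on several literatures. Mukherjee, Banerjee and Ritov (2021) give minimax bounds for binary maximum score, and upper bounds for multinomial choice under (1). Khan, Komarova and Nekipelov (2026) study partial identification under (1). Fox (2007) allows unobserved consideration sets under conditions that preserve (1). Abaluck and Adams-Prassl (2021), Barseghyan, Molinari and Thirkettle (2021) and Allen (2024) study consideration models in which unobserved tastes are independent of the utility shifters. Barseghyan, Coughlin, Molinari and Teitelbaum (2021) obtain partial identification with largely unrestricted choice sets.

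The monotonicity inequality used here is the one Pakes and Porter (2024) apply across two periods of a panel; see also Shi, Shum and Song (2018) and Gao and Li (2020). Here total indifference takes the place of the second period. That identification on thin sets slows estimation is familiar from Khan and Tamer (2010) and Khan, Ouyang and Tamer (2021). The device that turns pairwise comparisons into an estimator is taken from Birgé (2006). To my knowledge, the invariant $m$, its computation, and the matching rate bounds under limited attention are new.

Section 2 sets up the model. Section 3 treats the quantile restriction, Section 4 treats consideration sets, and Section 5 concludes. All proofs are in the Appendix.

## 2 Notation and preliminaries

Let $\mathcal J=\{1,\dots,J\}$, $J\ge2$. An agent draws a nonempty consideration set $\mathcal C\subseteq\mathcal J$ and chooses
$$Y=\arg\max_{j\in\mathcal C}\,(x_j\beta+\varepsilon_j).$$
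The $x_j$ are the rows of a $J\times d$ matrix $X$, with $d\ge2$. As in Manski (1975), the coefficient vector is common to all alternatives. It lies in the unit sphere $\mathcal B_0$. The vector $\varepsilon$ is absolutely continuous given $X$. The econometrician observes $n$ independent copies of $(X,Y)$.

**ASSUMPTION 1.** The distribution of $X$ is fixed throughout. It has a bounded Lebesgue density that vanishes for $\|X\|>\rho$ and is bounded away from zero near $X=0$.

Norms are Euclidean unless indicated. Write $\iota_j$ for the $j$th unit vector of $\mathbb R^J$ and $\mathbf 1$ for the vector of ones. The line $Z_0=\operatorname{span}(\mathbf 1)$ is the set of totally indifferent index vectors.

A *model* consists of $\beta$ and a conditional law of $(\mathcal C,\varepsilon)$ given $X$. The minimax risk of a class $\mathcal M$ of models is
$$\mathcal R_n(\mathcal M)=\inf_{\hat\beta}\sup_{\mathcal M}E\|\hat\beta-\beta\|.$$
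The symbol $\asymp$ means that the ratio of the two sides lies between positive constants for all $n$.

As in binary choice, a rate requires a lower bound on the density of the unobservables near zero. Fix $R,\eta>0$ with $\theta:=\eta(2R)^J<1$, and call $[-R,R]^J$ *the cube*.

## 3 A quantile restriction for multinomial choice

Let $Y^0=\arg\max_{j\in\mathcal C}\varepsilon_j$ be the choice under total indifference.

**ASSUMPTION 2 (Quantile restriction).**

(a) $P(Y^0=j\mid X)=\tau_j$ a.s. for every $j$, for some probability vector $\tau$.

(b) For every nonempty proper $S\subset\mathcal J$ and almost every $X$, some menu $A$ meeting both $S$ and its complement satisfies $P(\mathcal C=A,\ \varepsilon\in de\mid X)\ge\eta\,de$ on the cube.

Denote this class by $\mathcal Q$. With two alternatives and full attention, (a) is Manski's quantile restriction. In general it covers both routes in Komarova (2026). It holds under exogenous attention with exchangeable unobservables. It also holds under full attention with a fixed, possibly non-exchangeable, copula and a common marginal that varies freely with $X$. It further allows attention to depend on $X$ and $\varepsilon$, provided that $\tau$ does not move.

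The restriction implies that an alternative is chosen with probability at least $\tau_j$ when its index is highest, and at most $\tau_j$ when its index is lowest. This does not reveal rankings, but it suffices to compare two candidate values of $\beta$.

**The estimator.** Take a polyhedral cone $W\subset\mathbb R^J$ and a vector $c\in\mathbb R^J$. For $a,b\in\mathcal B_0$, let
$$G(a,b)=\{X: Xa\in W,\ Xb\in-W\}.$$
Say that $a$ *beats* $b$ if both $G(a,b)$ and $G(b,a)$ contain observations and the sample mean of $c_Y$ is strictly larger on the first set. Put
$$\Lambda_n(b)=\sup\{\|a-b\|: a\text{ beats }b\},\qquad\sup\varnothing=0.$$
The estimator $\hat\beta(W,c)$ is any measurable minimizer of $\Lambda_n$ to within $1/n$. One exists because all the relations involved are semialgebraic (van den Dries, 1998).

**THEOREM 1 (Identification without ranking recovery).** *Suppose Assumption 1 holds.*

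**A.** *Let $W=\{v:v_1\ge v_j\text{ for all }j\}$ and $c=\iota_1$. Then*
$$\sup_{\mathcal Q}E\|\hat\beta(W,c)-\beta\|\le Cn^{-1/(J+1)}.$$
*In particular, $\beta$ is point identified in $\mathcal Q$.*

**B.** *Fix $\tau$ with $\min_j\tau_j>\theta/J$. The subclass of $\mathcal Q$ with this $\tau$ and with full attention has minimax risk $\asymp n^{-1/(J+1)}$.*

The estimator in Part A uses neither $\tau$ nor the attention process. Its only outcome variable is whether alternative 1 was chosen.

## 4 Consideration sets: how fast can preferences be learned?

### 4.1 Behavioral environment

An *attention structure* is a distribution $\gamma=(\gamma_A)$ on nonempty menus. A menu is *active* if $\gamma_A>0$. The structure is *connected* if, for every nonempty proper $S\subset\mathcal J$, some active menu meets both $S$ and its complement.

Let $\mathcal E$ be the set of exchangeable densities on $\mathbb R^J$. Write $p(v,f)$ for the vector of choice probabilities at index vector $v$ when $\varepsilon$ has density $f$ and $\mathcal C\sim\gamma$ is independent of $\varepsilon$. For $f\in\mathcal E$,
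$$p(0,f)=\pi^*,\qquad \pi_j^*=\sum_{A\ni j}\gamma_A/|A|.$$

The class $\mathcal M(\gamma)$ consists of the models in which $\mathcal C\sim\gamma$ is independent of $(X,\varepsilon)$, and the conditional density $f_X$ of $\varepsilon$ belongs to $\mathcal E$ and is at least $\eta$ on the cube. The dependence of $f_X$ on $X$ is otherwise unrestricted. This is the behavioral environment of Komarova (2026) with a density lower bound. Her convex support condition may be added or omitted, since all lower bounds below use densities with full support.

### 4.2 The order of an attention structure

**DEFINITION 1.** A vector $c$ is *pivotal at* $v$ if $c\cdot p(v,f)=c\cdot\pi^*$ for every $f\in\mathcal E$. A *pivot* is a pair $(Z,c)$, where $c\notin Z_0$ and $Z$ is a linear subspace of $\mathbb R^J$ at every point of which $c$ is pivotal. The *order* $m(\gamma)$ is the smallest codimension of $Z$ among pivots.

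Total indifference always gives a pivot, so $m(\gamma)\le J-1$. Connectedness gives $m(\gamma)\ge1$, by Lemma 1 in the Appendix. Each linear separator in Komarova (2026, Theorems 4–6) is a pivot with $Z=\{v_j=v_k\}$, so her balanced structures have order one.

The order is a finite object. For an ordered tuple $\mathbf j=(j_1,\dots,j_k)$ of distinct alternatives, write $\gamma_{\mathbf j}=\gamma_{\{j_1,\dots,j_k\}}$. Call two $k$-tuples *$v$-equivalent* if their vectors $(v_{j_1},\dots,v_{j_k})$ differ by a common constant. Let $D(\gamma)$ be the set of $v$ at which some nonconstant $c$ is pivotal.

**Proposition 1.** *The vector $c$ is pivotal at $v$ if and only if, for every $k\ge2$ and every $v$-equivalence class $\mathcal T$ of $k$-tuples,*
$$\sum_{\mathbf j\in\mathcal T}\gamma_{\mathbf j}c_{j_1}=\dots=\sum_{\mathbf j\in\mathcal T}\gamma_{\mathbf j}c_{j_k}. \tag{2}$$
*The set $D(\gamma)$ is a finite union of linear subspaces, each cut out by equations of the form $v_i-v_j=v_k-v_l$. Their smallest codimension is $m(\gamma)$.*

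Only finitely many systems (2) arise as $v$ varies. Finitely many rank computations therefore determine $m(\gamma)$.

### 4.3 The optimal rate

For a nonconstant $c$, define the cone
$$K_c=\{u\in\mathbb R^J:u_j\ge u_k\text{ whenever }c_j>c_k\}.$$

**THEOREM 2 (Optimal rate for every attention structure).** *Suppose Assumption 1 holds and $\gamma$ is connected. Then*
$$\mathcal R_n(\mathcal M(\gamma))\asymp n^{-1/(m(\gamma)+2)}.$$
*The rate is attained by $\hat\beta(Z+K_c,\,c)$ for any pivot $(Z,c)$ of codimension $m(\gamma)$.*

The exponent has a simple reading. Away from $D(\gamma)$, heteroskedasticity can move the choice probabilities in every direction, and so can conceal a change in $\beta$ of size $\delta$. The change is detectable only within distance of order $\delta$ from $D(\gamma)$. A share $\delta^m$ of the sample lies there, and there the probabilities move by an amount of order $\delta$. Detection thus requires $n\delta^{m+2}$ to be large.

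**THEOREM 3 (Values of the order).**

**A.** *Let $r_1,\dots,r_J$ be distinct positive numbers and let $1\le\ell\le J-1$. Suppose $\gamma_A$ is a fixed positive multiple of $\prod_{j\in A}r_j$ for $|A|\ge J-\ell+1$, and $\gamma_A=0$ for $2\le|A|\le J-\ell$. Then $m(\gamma)=\ell$.*

**B.** *There is an open set $\Gamma$ of full Lebesgue measure in the simplex of attention structures such that every $\gamma\in\Gamma$ is connected and has order $J-1$.*

With $\ell=J-1$, Part A covers independent consideration, as in Goeree (2008) and Manzini and Mariotti (2014), conditional on a nonempty menu. Alternative $j$ is then noticed with odds $r_j$. For smaller $\ell$, agents overlook at most $\ell-1$ alternatives, and each further alternative that may be overlooked adds one to the denominator of the exponent. With five alternatives, halving the minimax error takes about 8 times as much data under full attention and about 64 times as much under independent consideration.

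Ranking recovery is not necessary even for the fastest rate.

**EXAMPLE 1 (Products on a circle).** Let $J\ge5$, and let each agent compare a uniformly drawn pair $\{j,j+1\}$, modulo $J$. If $H$ is the c.d.f. of $\varepsilon_2-\varepsilon_1$, then
$$p_1-\pi_1^*=J^{-1}\{H(v_1-v_2)+H(v_1-v_J)-1\}.$$
Since $H(t)+H(-t)=1$, this vanishes when $2v_1=v_2+v_J$. Hence $m=1$ and the rate is $n^{-1/3}$.

Yet for every pair of alternatives, an open set of probability vectors is compatible with both strict rankings, as the Appendix verifies. What choices reveal here is a cardinal comparison between an index and the average of its neighbors. ∎

### 4.4 How robust is the slow rate?

The class $\mathcal M(\gamma)$ admits irregular densities, but the generic rate does not depend on them. Let $\phi$ be the standard normal density on $\mathbb R^J$. For $\alpha\in(0,1)$, let $\mathcal L(\gamma,\alpha)$ be defined like $\mathcal M(\gamma)$, with the density lower bound replaced by $|f_X-\phi|\le\alpha\phi$.

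**THEOREM 4 (Near the probit model).** *Under Assumption 1, for every $\gamma\in\Gamma$ and $\alpha\in(0,1)$,*
$$\mathcal R_n(\mathcal L(\gamma,\alpha))\asymp n^{-1/(J+1)}.$$

For $J\ge3$, the order jumps from $1$ to $J-1$ under arbitrarily small departures from full attention. The last result describes this jump at a given sample size. Let $\mathcal M_\kappa$ be the union of the classes $\mathcal M(\gamma)$ with $\gamma_{\mathcal J}\ge1-\kappa$.

**THEOREM 5 (A small share of inattentive agents).** *Under Assumption 1, uniformly in $n$ and $\kappa\in[0,1/2]$,*
$$\mathcal R_n(\mathcal M_\kappa)\asymp\max\big\{n^{-1/3},\ \min\{\kappa,\ n^{-1/(J+1)}\}\big\}.$$

Thus, for $J\ge3$, the cube-root rate survives exactly when $\kappa=O(n^{-1/3})$. Once $\kappa$ exceeds $n^{-1/(J+1)}$, the knowledge that most agents are fully attentive no longer improves the rate.

## 5 Conclusion

The quantile approach to discrete choice does extend to several alternatives. Ranking recovery is generally lost, but identification under unknown heteroskedasticity is retained. The loss appears in the rate of convergence, which under limited attention is governed by a single integer.

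The results concern a common coefficient vector and continuous covariates. They do not cover alternative-specific coefficients, limit distributions, or efficient computation. Smoothness of $f_X$ in $X$, of the kind used by Horowitz (1992), defines different classes whose optimal rates are not determined here.

# Appendix

## A Auxiliary results

Constants $C$ may change from line to line. They never depend on $n$, $\delta$, $\kappa$, or the true model within the class considered. Three facts are used repeatedly.

**(F1)** If $b\in\mathcal B_0$ and $Z$ is a subspace of codimension $m$, then $P(\operatorname{dist}(Xb,Z)\le t)\le Ct^m$. Indeed, $Xb$ has bounded support and a bounded density, uniformly in $b$.

**(F2)** For closed polyhedral cones $K,K'$ there is $L$ such that $\operatorname{dist}(v,K\cap K')\le L\|v-v'\|$ for all $v\in K$ and $v'\in K'$ (Hoffman, 1952).

**(F3)** For a measurable VC-subgraph class $\mathcal F$ with envelope $F$,
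$$E\sup_{g\in\mathcal F}|(P_n-P)g|^2\le C\,PF^2/n,$$
where $P_n$ is the empirical measure and $C$ depends only on the VC index (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

**Lemma 1 (Monotonicity).** *Fix a law of $(\mathcal C,\varepsilon)$ with $\varepsilon$ absolutely continuous, and let $p(v)$ be the choice probabilities at $v$. Let $c\notin Z_0$.*

*(i) If $u\in K_c$, then $c\cdot p(v+u)\ge c\cdot p(v)$.*

*(ii) Suppose the law satisfies Assumption 2(b). There is $a>0$, depending only on $c,\eta,R$, such that $c\cdot p(v+tc)-c\cdot p(v)\ge at$ whenever $t\ge0$ and $\|v\|_\infty,\ t\|c\|_\infty\le R/16$.*

**Proof.** Utility ties have probability zero. If the choice switches from $k$ at $v$ to $j$ at $v+u$, then $u_j>u_k$. By the definition of $K_c$, this forces $c_j\ge c_k$. So $c_Y$ weakly increases for almost every realization, which proves (i).

For (ii), apply Assumption 2(b) to $S=\arg\max_jc_j$. It gives a menu $A$ and $j,k\in A$ with $c_j>c_k$. Consider the event that $\mathcal C=A$ and
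$$0<\varepsilon_j<R/4,\qquad 0<(v_k+\varepsilon_k)-(v_j+\varepsilon_j)<t(c_j-c_k),\qquad -R<\varepsilon_l<-R/2\ \ (l\ne j,k).$$
On this event $\varepsilon$ lies in the cube, $k$ is chosen at $v$, and $j$ is chosen at $v+tc$. Its probability is at least $\eta(R/4)(R/2)^{J-2}t(c_j-c_k)$. Elsewhere $c_Y$ does not decrease, because $tc\in K_c$. ∎

**Lemma 2 (Upper bound).** *Let $W=Z+K_c$, where $c\notin Z_0$ and $Z=W\cap(-W)$ is a subspace of codimension $m\ge1$. Let $\mu\in[\min_j c_j,\max_j c_j]$ and $g(X)=E[c_Y\mid X]-\mu$. Suppose there are $a,a_0>0$ and $\kappa\ge0$ such that, a.s. and for both signs,*
$$\begin{aligned}\pm g(X)&\ge-\kappa&&\text{if }\pm X\beta\in W,\\ \pm g(X)&\ge at-\kappa&&\text{if }\pm X\beta-tc\in W,\ \ 0\le t\le a_0,\ \ \|X\beta\|\le a_0.\end{aligned}\tag{A.1}$$
*Then $E\|\hat\beta(W,c)-\beta\|\le C(\kappa+n^{-1/(m+2)})$.*

**Proof.** Fix $b\ne\beta$ and let $\delta=\|b-\beta\|$.

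*Step 1: size of the regions.* By (F2), both $G(\beta,b)$ and $G(b,\beta)$ lie in $\{\operatorname{dist}(X\beta,Z)\le L\rho\delta\}$. By (F1), this event has probability at most $C\delta^m$.

*Step 2: drift.* Choose orthonormal $u,u'\in\mathbb R^d$ and $\vartheta\in(0,\pi/2]$ with
$$\beta=u\cos\vartheta+u'\sin\vartheta,\qquad b=u\cos\vartheta-u'\sin\vartheta.$$
Then $\sin\vartheta=\delta/2$. The inequalities defining $K_c$ are strict at $c$, so $K_c$ contains a ball of some radius $2s$ around $c$.

Fix a small $\lambda>0$ and put $t=\lambda\delta/2$. Consider the matrices $X$ with
$$Xu=z+t\zeta,\qquad Xu'=\lambda(2c+\xi),$$
where $z\in Z$, $\|z\|\le\lambda$, $\zeta\in Z^\perp$ and $\|\zeta\|,\|\xi\|<s$, and where the remaining orthogonal components of $X$ have norm at most $\lambda$. For such $X$,
$$X\beta-tc=z\cos\vartheta+t(c+\xi+\zeta\cos\vartheta)\in W,$$
$$-Xb=-z\cos\vartheta+t(2c+\xi-\zeta\cos\vartheta)\in W.$$
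These matrices therefore lie in $G(\beta,b)$. If $\lambda$ is small enough, independently of $\beta$ and $b$, they have probability at least $\delta^m/C$ and the second line of (A.1) applies to them. Their negatives play the same role in $G(b,\beta)$. With Step 1, this gives
$$E[(c_Y-\mu)1_{G(\beta,b)}]\ge\delta^{m+1}/C,\qquad E[(c_Y-\mu)1_{G(b,\beta)}]\le-\delta^{m+1}/C \tag{A.2}$$
whenever $\delta\ge C_1\kappa$, for a suitable constant $C_1$.

*Step 3: noise.* Each region is an intersection of a bounded number of half-spaces in $\mathbb R^{Jd}$. The functions in (A.2) with $\|b-\beta\|\le2\delta$ thus form a VC-subgraph class of bounded index. By Step 1, it has an envelope with $PF^2\le C\delta^m$.

Let $\delta\ge C_1\kappa$. By (F3) and Markov's inequality, the probability that a sample analogue in (A.2) fails to have the correct strict sign for some $b$ with $\delta<\|b-\beta\|\le2\delta$ is at most $C/(n\delta^{m+2})$.

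*Step 4: conclusion.* Take $y>C_1\kappa$ and sum over $\delta=y,2y,4y,\dots$. With probability at least $1-C/(ny^{m+2})$, both signs are correct for every $b$ with $\|b-\beta\|>y$.

For each such $b$, both regions then contain observations. The mean of $c_Y$ is above $\mu$ on $G(\beta,b)$ and below $\mu$ on $G(b,\beta)$. So $\beta$ beats $b$, and $b$ does not beat $\beta$. It follows that $\Lambda_n(\beta)\le y$, while $\Lambda_n(b)\ge\|b-\beta\|$ for each such $b$. Hence
$$P(\|\hat\beta-\beta\|>y+1/n)\le C/(ny^{m+2}).$$
Integrating over $y$ proves the claim. ∎

**Remark 1.** Suppose Assumption 2(b) holds and, under almost every conditional law, $c\cdot p(z)=\mu$ for all $z\in Z$. Then (A.1) holds with $\kappa=0$. The first line is Lemma 1(i). The second follows by applying Lemma 1(ii) between $X\beta$ and $X\beta\mp tc$, and then using Lemma 1(i).

**Lemma 3 (Two-point bound).** *Suppose a class contains two models whose coefficient vectors are a distance $\delta$ apart. Suppose their conditional choice probabilities agree outside an event of probability at most $C_0\delta^m$, and on that event differ by at most $C_0\delta$ and are at least $1/C_0$. There is $C$, depending only on $C_0$ and $J$, such that the minimax risk is at least $\delta/8$ if $\delta\le n^{-1/(m+2)}/C$.*

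**Proof.** The Kullback–Leibler divergence for one observation is at most the $\chi^2$ divergence, which is at most $JC_0^4\delta^{m+2}$. By Pinsker's inequality, the two sample distributions are within total variation distance $1/2$. Le Cam's two-point inequality (Tsybakov, 2009, Chapter 2) gives the bound. ∎

**Lemma 4 (Attainable probabilities).** *Let $\Pi(v)=\{p(v,f):f\in\mathcal E\}$. There are finitely many open polyhedral cones $V_s$, not depending on $\gamma$, and vectors $P_s$, such that*
$$\Pi(v)=\operatorname{conv}\{P_s:v\in V_s\}.$$
*For $v\in V_s$ there is $g_{s,v}\in\mathcal E$, Borel in $v$, with $p(v,g_{s,v})=P_s$.*

**Proof.** Let $P(v,e)$ be the vector of choice probabilities when $\varepsilon$ is a uniformly random permutation of the coordinates of $e$. It is defined whenever all the numbers
$$v_j-v_k+e_a-e_{a'}\qquad(j\ne k,\ a\ne a')$$
are nonzero. It depends only on the array $s$ of their signs; call its value $P_s$. For $f\in\mathcal E$,
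$$p(v,f)=\int P(v,e)f(e)\,de.$$

The pairs $(v,e)$ with sign array $s$ solve a finite system of strict homogeneous linear inequalities. By Fourier–Motzkin elimination, their projection $V_s$ on the first component is described by a system of the same kind. This shows that $\Pi(v)$ lies in the stated convex hull.

Conversely, for $v\in V_s$, condition $\phi$ on the nonempty open set of $e$ with sign array $s$, and symmetrize over permutations. The result is $g_{s,v}$. Mixtures of these densities give the whole convex hull. ∎

## B Proofs for Sections 3 and 4

In every lower bound, fix $\beta,b\in\mathcal B_0$ at a small distance $\delta$, and write $v=X\beta$ and $v'=Xb$. Then $\|v-v'\|\le\rho\delta$, and all index differences are smaller than $2\rho$ in absolute value.

For $\lambda\in(\theta,1)$, let $f_0$ be the mixture of the uniform density on the cube, with weight $\theta/\lambda$, and $\phi$. Then $f_0\in\mathcal E$ has full support, and $\lambda f_0\ge\eta$ on the cube.

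Under $f_0$ or $\phi$, the differences $\varepsilon_j-\varepsilon_k$ have bounded densities. So $p(\cdot,f_0)$ and $p(\cdot,\phi)$ are Lipschitz, uniformly in $\gamma$. For connected $\gamma$, their coordinates are bounded away from zero on $\{\|v\|\le\rho\}$. This bound is uniform over structures with $\gamma_{\mathcal J}\ge1/2$.

**Proof of Theorem 1.**

**A.** Take $Z=Z_0$, $c=\iota_1$ and $\mu=\tau_1$. Then $W=K_c$ and $W\cap(-W)=Z_0$, which has codimension $J-1$. Remark 1 and Lemma 2 give the bound. Two observationally equivalent models have the same $\beta$, because the estimator is consistent under both.

**B.** Only the lower bound remains. Take $\theta<\lambda<J\min_j\tau_j$. Let $g_k$ be $\phi$ conditioned on $e_k$ exceeding all other coordinates by more than $2\rho$. Under $g_k$ we have $Y=Y^0=k$. The density
$$f_*=\lambda f_0+\sum_k(\tau_k-\lambda/J)g_k$$
satisfies Assumption 2 with the given $\tau$.

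If $v_j>v_k$, let $g_{kj,v}$ be $\phi$ conditioned on $0<e_k-e_j<v_j-v_k$ and on $e_l<e_j-2\rho$ for all other $l$. Under it, $Y^0=k$ and $Y=j$ at $v$. Moving mass $\xi$ from $g_k$ to $g_{kj,v}$ therefore preserves $\tau$ and adds $\xi(\iota_j-\iota_k)$ to the choice probabilities.

Suppose $\max_jv_j-\min_jv_j>2J\rho\delta$. The largest gap between consecutive indices then defines a nonempty proper set $S$ with $v_j>v_k$ and $v'_j>v'_k$ for all $j\in S$, $k\notin S$. The corresponding vectors $\iota_j-\iota_k$ span $\mathbf 1^\perp$. Hence
$$p(v',f_*)-p(v,f_*)=\sum_{j\in S,\,k\notin S}\xi_{jk}(\iota_j-\iota_k),\qquad|\xi_{jk}|\le C\delta,$$
where we take the minimum-norm solution.

In the model with coefficient $\beta$, move the masses $\max(\xi_{jk},0)$ using $g_{kj,v}$. In the model with coefficient $b$, move the masses $\max(-\xi_{jk},0)$ using $g_{kj,v'}$. This is feasible for small $\delta$ and makes the choice probabilities equal.

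For the remaining $X$, which have probability at most $C\delta^{J-1}$, use $f_*$ in both models. Lemma 3 completes the proof. ∎

**Proof of Proposition 1.** Fix $v$ and $c$, and put $\Phi(e)=c\cdot P(v,e)$. Write $\operatorname{osc}$ for the supremum minus the infimum of a function over the points where it is defined. By Lemma 4, $\operatorname{osc}\Phi$ is the width of $\Pi(v)$ in direction $c$. When the coordinates of $e$ are far apart, $P(v,e)=\pi^*$. So $c$ is pivotal at $v$ if and only if $\operatorname{osc}\Phi=0$.

*Step 1: menus of different sizes cannot offset one another.* Define the symmetric functions
$$\Phi_k(e_1,\dots,e_k)=\frac1{k!}\sum_{\mathbf j}\gamma_{\mathbf j}\,c_{j_{a^*}},\qquad a^*=\arg\max_{a\le k}\,(v_{j_a}+e_a),$$
where the sum is over ordered $k$-tuples. A random permutation assigns to each menu of size $k$ a uniformly drawn set of $k$ coordinates, in uniform order. Therefore
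$$\Phi(e)=\sum_{k=1}^J\binom Jk^{-1}\sum_{|I|=k}\Phi_k(e_I).$$

Let $e_1,\dots,e_k$ range over a bounded set, and take $e_{k+1}<\dots<e_J$ much larger and far apart. If $I$ contains an index above $k$, the winner is the alternative that receives the largest coordinate. The corresponding term then does not depend on $e_1,\dots,e_k$. Consequently
$$\binom Jk^{-1}\operatorname{osc}\Phi_k\le\operatorname{osc}\Phi+\sum_{l<k}\operatorname{osc}\Phi_l.$$
Since $\Phi_1$ is constant, induction gives a constant $C_J$, depending only on $J$, with
$$C_J^{-1}\max_k\operatorname{osc}\Phi_k\le\operatorname{osc}\Phi\le J\max_k\operatorname{osc}\Phi_k. \tag{B.1}$$

*Step 2: one menu size.* Represent each class $\mathcal T$ of $k$-tuples by its index vector $w^{\mathcal T}\in\mathbb R^k$, normalized so that $w_1^{\mathcal T}=0$. Let $M_{\mathcal T,a}$ be the $a$th sum in (2). Then
$$k!\,\Phi_k(e)=\sum_{\mathcal T}M_{\mathcal T,\ \arg\max_a(w_a^{\mathcal T}+e_a)}.$$
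So (2) makes $\Phi_k$ constant.

Conversely, suppose $\Phi_k$ is constant. The jump of $k!\,\Phi_k$ at a generic point of the hyperplane $e_1-e_2=t$ is
$$\sum_{\mathcal T:\,w_2^{\mathcal T}=t}(M_{\mathcal T,1}-M_{\mathcal T,2})\prod_{a\ge3}1(e_1-e_a>w_a^{\mathcal T}),$$
and it must vanish. The products are indicators of distinct orthants. Such indicators are linearly independent, as one sees by evaluating just above a minimal corner with a nonzero coefficient. Hence $M_{\mathcal T,1}=M_{\mathcal T,2}$ for all $\mathcal T$. The same argument applies to every pair of positions. Together with (B.1), this proves the criterion.

*Step 3: the set $D(\gamma)$.* Let $Z(v)$ be the subspace defined by all the equations $v_i-v_j=v_k-v_l$ that hold at $v$. If $\tilde v\in Z(v)$, every $\tilde v$-equivalence class is a union of $v$-equivalence classes. So (2) at $v$ implies (2) at $\tilde v$, with the same $c$.

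Thus $D(\gamma)$ is the union of the finitely many subspaces $Z(v)$ with $v\in D(\gamma)$, and each of these carries a pivot. The subspace of any pivot lies in this finite union, and hence in one of its members. ∎

**Proof of Theorem 2.** Write $m=m(\gamma)$ and $D=D(\gamma)$.

*Upper bound.* Let $(Z,c)$ be a pivot of codimension $m$, and let $W=Z+K_c$. By Lemma 1(i), $c\cdot p(\cdot,f)\ge c\cdot\pi^*$ on $W$ for every $f\in\mathcal E$, with the reverse inequality on $-W$. So $c$ is pivotal on the subspace $W\cap(-W)$, which contains $Z$. By minimality of $m$, this subspace equals $Z$.

Connectedness gives Assumption 2(b), with $\eta$ multiplied by the smallest active $\gamma_A$. Remark 1 and Lemma 2 apply with $\mu=c\cdot\pi^*$.

*Lower bound.* For $v\notin D$, the polytope $\Pi(v)$ has positive width in every direction of $\mathbf 1^\perp$. Only finitely many polytopes occur, by Lemma 4. Hence
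$$\omega(\gamma):=\min\{\text{width of }\Pi(v)\text{ in direction }c:\ v\notin D,\ c\perp\mathbf 1,\ \|c\|=1\}>0.$$
The support function of $\Pi(v)-\Pi(v)$ is the width of $\Pi(v)$. For $v\notin D$, this set therefore contains the ball of radius $\omega(\gamma)$ in $\mathbf 1^\perp$.

The hyperplanes bounding the cones $V_s$ divide $\mathbb R^J$ into finitely many open chambers. A chamber that meets $V_s$ is contained in it. Almost surely, $v$ and $v'$ lie in chambers, say $\Sigma$ and $\Sigma'$. By (F2), there is a constant $L$, common to all pairs of chambers, with
$$\operatorname{dist}(v,\overline\Sigma\cap\overline{\Sigma'})\le L\rho\delta.$$

Suppose $\operatorname{dist}(v,D)>L\rho\delta$. Then $\overline\Sigma\cap\overline{\Sigma'}$ contains a point $v_0\notin D$; fix one such point for each pair of chambers that has one. Every $V_s$ containing $v_0$ is open, so it meets both chambers and hence contains both $v$ and $v'$.

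Fix $\lambda\in(\theta,1)$. The vector
$$w=\frac{\lambda}{1-\lambda}\{p(v',f_0)-p(v,f_0)\}\in\mathbf 1^\perp$$
has norm at most $C\delta$. If $\delta\le\omega(\gamma)/C$, then $w\in\Pi(v_0)-\Pi(v_0)$. So there are probability vectors $\xi,\xi'$ on $\{s:v_0\in V_s\}$ with $\sum_s(\xi_s-\xi_s')P_s=w$. Choose the pair of minimum norm, which is Borel in $w$. Set
$$f_X=\lambda f_0+(1-\lambda)\sum_s\xi_sg_{s,v},\qquad f'_X=\lambda f_0+(1-\lambda)\sum_s\xi'_sg_{s,v'}.$$
Both densities are exchangeable, have full support, and are at least $\eta$ on the cube. By construction, $p(v,f_X)=p(v',f'_X)$.

For all other $X$, set $f_X=f'_X=f_0$. By Proposition 1 and (F1), these $X$ have probability at most $C\delta^m$. Lemma 3 now yields
$$\mathcal R_n(\mathcal M(\gamma))\ge C^{-1}\min\{\omega(\gamma),\,n^{-1/(m+2)}\}. \tag{B.2}$$
Here $C$ depends on $\gamma$ only through $D(\gamma)$ and the lower bound on the coordinates of $p(\cdot,f_0)$. ∎

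**Proof of Theorem 3.**

**A.** Write $r^S=\prod_{j\in S}r_j$. Let $v$ have level sets $B_1,\dots,B_q$, all of size at most $\ell$, so that $q\ge2$. Let $c$ be pivotal at $v$. We show that $c$ is constant.

A tuple that meets every level set contains both the largest and the smallest index. Its equivalence class therefore consists of the tuples with exactly the same index values. Consider such a class with $n_i\ge1$ entries from $B_i$ and $\sum_in_i\ge J-\ell+1$. Dividing (2) by the total weight of the class gives
$$\mu_1(n_1)=\dots=\mu_q(n_q),\qquad\mu_i(l)=\frac{\sum_{S\subseteq B_i,\,|S|=l}\ r^S\,l^{-1}\sum_{j\in S}c_j}{\sum_{S\subseteq B_i,\,|S|=l}\ r^S}.$$

The full menu shows that all the $\mu_i(|B_i|)$ agree. Subtracting a constant from $c$, assume they are zero. Now vary one $n_i$ while keeping the other level sets complete. This is allowed because $|B_i|\le\ell$, and it gives $\mu_i(l)=0$ for $l=1,\dots,|B_i|$.

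These equations say that every coefficient of the polynomial
$$t\mapsto\sum_{j\in B_i}c_jr_j\prod_{h\in B_i\setminus\{j\}}(1+tr_h)$$
vanishes. Evaluating at $t=-1/r_j$ gives $c_j=0$, since the $r_j$ are distinct. Hence every point of $D(\gamma)$ has at least $\ell+1$ equal coordinates, and $m(\gamma)\ge\ell$.

For the reverse inequality, take $T\subseteq\mathcal J$ with $|T|=\ell+1$. Choose a nonzero $c$ supported on $T$ that solves the $\ell$ equations
$$\sum_{S\subseteq T,\,|S|=l}r^S\sum_{j\in S}c_j=0,\qquad l=2,\dots,\ell+1.$$
The last equation gives $\sum_jc_j=0$, so $c$ is nonconstant.

Every active nonsingleton menu has the form $S\cup O$, with $S\subseteq T$, $|S|\ge2$ and $O\cap T=\varnothing$. Its probability is $r^S$ times a factor depending only on $|S|$ and $O$. If $v$ is constant on $T$, exchangeability implies that the probability of choosing a given $j\in S$ from this menu also depends only on $|S|$ and $O$. These menus therefore contribute zero to $c\cdot p(v,f)$. Singleton menus contribute a constant. So $c$ is pivotal on a subspace of codimension $\ell$.

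**B.** For $k=2,\dots,J$ and $t>0$, define
$$u_{k,t}(v)=\sum_{(i,j):\,v_i-v_j=t}\ \sum_{A\ni i,j,\ |A|=k}\gamma_A\,(\iota_i-\iota_j).$$
Let $\Gamma$ be the set of $\gamma$ for which these vectors span $\mathbf 1^\perp$ at every $v\notin Z_0$. Such a $\gamma$ is connected, since otherwise the indicator of a component would be orthogonal to all of them.

Suppose $c$ is pivotal at $v$. Sum the first equality in (2) over the classes with $v_{j_1}-v_{j_2}=t$. This gives $c\cdot u_{k,t}(v)=0$. Hence $D(\gamma)=Z_0$ and $m(\gamma)=J-1$ on $\Gamma$.

Only finitely many collections of vectors arise as $v$ varies, and each is linear in $\gamma$. For each collection, failure to span is the vanishing of finitely many minors. To show that the complement of $\Gamma$ is closed and null, it therefore suffices to exhibit one spanning $\gamma$ for each $v\notin Z_0$.

Choose $j_1$ with the highest value of $v$ and $j_2$ with the second-highest distinct value. List the remaining alternatives $j_3,\dots,j_J$ in nonincreasing order of $v$. Let $\gamma$ be uniform on the menus $A_k=\{j_1,\dots,j_k\}$, $k\ge2$. Suppose $c$ is orthogonal to all the $u_{k,t}(v)$. Summing over $t$,
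$$\sum_{i,j\in A_k:\ v_i>v_j}(c_i-c_j)=0\qquad\text{for each }k.$$

For $k=2$, this gives $c_{j_1}=c_{j_2}$. Suppose $c$ is constant on $A_{k-1}$. The value $v_{j_k}$ is the maximum or the minimum of $v$ on $A_k$, and $v$ is not constant on $A_{k-1}$. The sum is thus a nonzero multiple of $c_{j_k}-c_{j_1}$. By induction, $c$ is constant. ∎

**Verification of Example 1.** Fix $i\ne j$, and take a generic $v$ on the hyperplane $v_i=v_j$. The absolute index differences along the edges of the circle are nonzero and distinct, with two possible exceptions.

If $i$ and $j$ are adjacent, their edge has difference zero. The other edges form a spanning path, and (2) makes $c$ constant along it.

If $i$ and $j$ have a common neighbor $h$, which is unique since $J\ge5$, the two edges at $h$ have equal differences. The other edges make $c$ constant off $h$. The remaining equation, $c_i+c_j=2c_h$, then makes it constant everywhere.

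In all other cases, (2) makes $c$ constant along every edge. Thus $v\notin D(\gamma)$, and $\Pi(v)$ has nonempty interior in the simplex. The cones in Lemma 4 are open, so $\Pi(v)\subseteq\Pi(\tilde v)$ for all $\tilde v$ near $v$. These $\tilde v$ include both strict rankings of $i$ and $j$. Interior points are attained by densities with full support, by mixing in a small multiple of $\phi$. ∎

**Proof of Theorem 4.** The upper bound follows from Theorem 1A, with a suitable $\eta$. For the lower bound, we construct bounded perturbations of $\phi$.

Let $M=2\rho+1$, and draw $e_a$ independently and uniformly from $(-aM,-aM+1)$, for $a=1,\dots,J$. Let $h_0$ be the density of a uniformly random permutation of this vector. For $1\le q\le J-1$ and $0<T\le2\rho$, define $h_{q,T}$ in the same way, but replace $e_{q+1}$ by an independent uniform draw from $(e_q-T,e_q)$. The functions
$$\psi_{q,T}=T(h_{q,T}-h_0)$$
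are exchangeable, integrate to zero, are bounded by $1+2\rho$, and vanish outside a fixed compact set.

Take any $y\in\mathbb R^J$ with $\|y\|\le\rho$ as the index vector. Under $h_0$, utilities are ordered by the unobservables alone. Under $h_{q,T}$, only the alternatives in positions $q$ and $q+1$ can change places. If these are $j$ and $i$ respectively, and $y_i>y_j$, they do so with probability $\min\{1,(y_i-y_j)/T\}$. The choice changes only if both are considered and none of the first $q-1$ is. Adding $\psi_{q,T}$ to a density therefore changes the choice probabilities by
$$U_{q,T}(y)=\frac1{J(J-1)}\sum_{k=2}^J\frac{\binom{J-k}{q-1}}{\binom{J-2}{q-1}}\sum_{t>0}\min\{T,t\}\,u_{k,t}(y).$$
Use this formula to define $U_{q,T}(y)$ for all $y$ and all $T>0$. It is continuous in $y$, invariant to adding constants to $y$, and homogeneous of degree one in $(T,y)$.

The matrix with entries $\binom{J-k}{q-1}$ is triangular after reordering, with unit diagonal. The functions $T\mapsto\min\{T,t\}$, for distinct $t\in(0,2)$, are linearly independent on $(0,2]$. Since $\gamma\in\Gamma$, it follows that the vectors $U_{q,T}(y)$ with $T\le2$ span $\mathbf 1^\perp$ at each unit vector $y\perp\mathbf 1$.

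By compactness, there are finitely many pairs $(q_l,T_l)$ with $T_l\le2$, and some $\sigma>0$, such that
$$\sum_l\{c\cdot U_{q_l,T_l}(y)\}^2\ge\sigma^2$$
for all unit vectors $c,y\perp\mathbf 1$.

Let $s=\operatorname{dist}(v',Z_0)$, so that $s\le\rho$. If $s>0$, homogeneity shows that the minimum-norm solution of
$$\sum_l\xi_l\,U_{q_l,sT_l}(v')=p(v,\phi)-p(v',\phi)$$
satisfies $\|\xi\|\le C\delta/s$. If $s\ge C_2\delta$ for a large enough $C_2$, depending on $\alpha$, then
$$f'_X=\phi+\sum_l\xi_l\,\psi_{q_l,sT_l}$$
is an exchangeable density with $|f'_X-\phi|\le\alpha\phi$. It satisfies $p(v',f'_X)=p(v,\phi)$.

For the remaining $X$, which have probability at most $C\delta^{J-1}$, set $f'_X=\phi$. Apply Lemma 3 to this model and to the homoskedastic probit model with coefficient $\beta$. ∎

**Proof of Theorem 5.**

*Upper bound.* Every model in $\mathcal M_\kappa$ satisfies Assumption 2 with $\eta/2$ in place of $\eta$. Theorem 1A gives the bound $Cn^{-1/(J+1)}$.

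Next take $c=\iota_1-\iota_2$, $Z=\{v_1=v_2\}$ and $\mu=0$, so that $W=\{v_1\ge v_2\}$. Conditional on full attention, exchangeability and Remark 1 give (A.1) with no slack. Full attention has probability at least $1/2$, and the other menus contribute at most $\kappa$ in absolute value to $g$. So (A.1) holds with slack $\kappa$, and Lemma 2 gives the bound $C(\kappa+n^{-1/3})$. The smaller of the two bounds has the stated order.

*Lower bound.* The class contains the full attention structure, which has order one. Theorem 2 gives the bound $n^{-1/3}/C$.

For $\kappa>0$, fix a structure $\gamma^\circ$ as in Theorem 3A with $\ell=J-1$. The proof of that theorem shows that $D(\gamma^\circ)=Z_0$. Let $\gamma^\kappa$ use the full menu with probability $1-\kappa$ and draw from $\gamma^\circ$ with probability $\kappa$.

For every $v$ and $c$, each function $\Phi_k$ under $\gamma^\kappa$ is a multiple of its counterpart under $\gamma^\circ$, with a factor of at least $\kappa$. By (B.1),
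$$D(\gamma^\kappa)=Z_0,\qquad\omega(\gamma^\kappa)\ge\kappa\,\omega(\gamma^\circ)/(JC_J).$$
Since $\gamma^\kappa_{\mathcal J}\ge1/2$, the constant in (B.2) is uniform in $\kappa$. Hence
$$\mathcal R_n(\mathcal M_\kappa)\ge C^{-1}\min\{\kappa,\,n^{-1/(J+1)}\},$$
which completes the proof. ∎
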